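# A Threshold Proof for Implicit Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit normalizing flow (ImpFlow) sends $x$ to the solution $z$ of $x+g_x(x)=z+g_z(z)$, where $g_x$ and $g_z$ are contractions. The main theorem of Lu et al. (2021) identifies the $C^1$ ImpFlow blocks with the compositions of two strongly monotone bi-Lipschitz $C^1$-diffeomorphisms. In this work, we give a short, self-contained proof. Both families are described by one number, the cocoercivity constant of the factors: one family requires it to exceed $1/2$, and the other requires it to exceed $0$. Rescaling the defining equation removes the difference. We also recover the separation between ImpFlows and residual flows of fixed depth, with an error bound that is twice the original one and is optimal.

## 1 Introduction

A normalizing flow (Rezende & Mohamed, 2015) transports a simple density $p_z$ through a diffeomorphism $f$, which gives
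$$
\ln p_x(x)=\ln p_z(f(x))+\ln|\det J_f(x)|.
$$
What such a model can express depends on the available maps $f$. Residual flows (ResFlows) (Behrmann et al., 2019; Chen et al., 2019) compose blocks $\mathrm{Id}+g$ with $\mathrm{Lip}(g)<1$, so each block stretches distances by a factor less than $2$.

Lu et al. (2021) lift this restriction by defining a block through an equation $a(x)=b(z)$ between two residual blocks. Their Theorem 2 determines the resulting family exactly: $\mathcal I=\mathcal F_2$, where $\mathcal F_2$ consists of the compositions of two strongly monotone bi-Lipschitz $C^1$-diffeomorphisms. Their proof passes through four lemmas, which contain three separate estimates. The first shows that residual blocks are strongly monotone. The second shows that inversion preserves this property. The third shows that a small multiple of a strongly monotone map is a residual block.

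In this paper, we replace the three estimates by one exact description. We attach a number $\mu(f)$ to each bi-Lipschitz $C^1$-diffeomorphism and find, by expanding a single square, that
$$
\mathcal I=\{b^{-1}\circ a:\ \mu(a),\mu(b)>\tfrac12\},\qquad
\mathcal F_2=\{b^{-1}\circ a:\ \mu(a),\mu(b)>0\}.
$$
Multiplying $a(x)=b(z)$ by $t>0$ keeps its solutions and divides both constants by $t$. The two families therefore coincide.

The theorem is proved with its original hypotheses, in every dimension. Beyond elementary calculus, we use only the Banach fixed point theorem and the inverse function theorem, and both serve only to show that a residual block is a diffeomorphism.

## 2 Related Work

**Residual and Implicit Flows** The invertibility argument in Theorem 1 is the standard one, used by Behrmann et al. (2019). The function families, Theorem 2, Corollary 1, and Theorem 3 with half the constant are due to Lu et al. (2021). The idea of rescaling both factors by the same number is also theirs. The closest later analysis is that of Ahn et al. (2022, Theorem 4(i)), who prove that the inverse residual blocks with branch constant $\kappa$ are exactly the residual blocks with that constant, multiplied by $(1-\kappa^2)^{-1}$. This offers another treatment of inversion. To deduce $\mathcal I=\mathcal F_2$ from it, one still has to pass between residual and strongly monotone maps in both directions.

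**Monotone Operators** The usual passage from a monotone map to a contraction is the forward-step estimate
$$
\mathrm{Lip}(\mathrm{Id}-tf)^2\le 1-2tm+t^2M^2\qquad(t>0)\tag{1}
$$
for an $m$-strongly monotone, $M$-Lipschitz map $f$ (Zarantonello, 1960; Bauschke & Combettes, 2017, Proposition 26.16). Lemma 4 of Lu et al. proves this estimate for Jacobians. Inversion can also be handled by a two-parameter inequality that treats input and output symmetrically, as in Zhang et al. (2026, Lemma 1). That inequality must then be related to each of the two families. Our proof needs neither device.

**Cocoercivity** The number $\mu$ is the Jacobian form of the classical cocoercivity constant, and the algebra behind our lemma is classical too. A map $f$ is $\frac12$-cocoercive exactly when $\mathrm{Id}-f$ is nonexpansive (Byrne, 2004; see also Bauschke et al., 2011, Fact 1.1, with $T=f/2$). Cocoercivity is strong monotonicity of the inverse (Bauschke et al., 2011, Remark 3.11), and it is well known to hold for Lipschitz strongly monotone maps. In the planar geometry of Ryu et al. (2019), the value $\frac12$ appears because inversion carries the disk $|\zeta-1|<1$ to the half-plane $\operatorname{Re}\zeta>\frac12$. Our contribution is to observe that, for bi-Lipschitz maps, the strict forms of these facts reduce the whole theorem to the homogeneity of $\mu$. We prove the forms we need and assume none of the results in this section.

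## 3 Residual and Implicit Flows

We first fix notation and recall the two models.

### 3.1 Residual Flows

Throughout, $d\ge1$, the norm is Euclidean, $\mathrm{Lip}(f)$ is the least Lipschitz constant of $f$, and $J_f$ is its Jacobian. Let $\mathcal D$ be the set of bijections $f:\mathbb R^d\to\mathbb R^d$ such that $f$ and $f^{-1}$ are both Lipschitz and $C^1$. This set is closed under inversion and under multiplication by positive scalars. The families of one-block and $\ell$-block ResFlows are
$$
\mathcal R=\{f\in C^1(\mathbb R^d,\mathbb R^d):\mathrm{Lip}(f-\mathrm{Id})<1\},\qquad
\mathcal R_\ell=\{f_\ell\circ\cdots\circ f_1: f_i\in\mathcal R\}.
$$

### 3.2 Model Specification

**Definition 1** (Lu et al., 2021). Given $g_x,g_z:\mathbb R^d\to\mathbb R^d$ with Lipschitz constants less than $1$, an ImpFlow block relates $x$ and $z$ by
$$
x+g_x(x)=z+g_z(z).\tag{2}
$$

**Theorem 1.** *If $\mathrm{Lip}(g)<1$, then $\mathrm{Id}+g$ is a bijection of $\mathbb R^d$. Hence Eqn. (2) determines a unique bijection $x\mapsto z$, namely $(\mathrm{Id}+g_z)^{-1}\circ(\mathrm{Id}+g_x)$. Moreover, $\mathcal R\subset\mathcal D$.*

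The proof is in Appendix A.1. For $C^1$ branches, the family of one-block ImpFlows is thus
$$
\mathcal I=\{b^{-1}\circ a: a,b\in\mathcal R\}.
$$

## 4 Expressive Power

Sec. 4.1 introduces the constant $\mu$. Sec. 4.2 uses it to characterize $\mathcal I$, and Sec. 4.3 treats deeper ResFlows. Complete proofs are in Appendix A.

### 4.1 Lipschitz and Cocoercivity Constants

For a $C^1$ map $g$ on $\mathbb R^d$,
$$
\mathrm{Lip}(g)=\sup_{x,\ \|v\|=1}\|J_g(x)v\|.\tag{3}
$$
Here "$\ge$" holds because $J_g(x)v$ is a limit of difference quotients, and "$\le$" follows by integration along segments. The same limit shows that, for $f\in\mathcal D$ and $\|v\|=1$,
$$
\frac1{\mathrm{Lip}(f^{-1})}\le\|J_f(x)v\|\le\mathrm{Lip}(f).\tag{4}
$$

**Definition 2.** The *cocoercivity constant* of $f\in\mathcal D$ is
$$
\mu(f)=\inf_{x,\ \|v\|=1}\frac{v^TJ_f(x)v}{\|J_f(x)v\|^2}.
$$

The numerator is linear in $f$ and the denominator is quadratic, so
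$$
\mu(tf)=\mu(f)/t\qquad(t>0).\tag{5}
$$

### 4.2 Comparison with Two Residual Blocks

The strongly monotone members of $\mathcal D$, and their pairwise compositions, form the families
$$
\mathcal F=\Big\{f\in\mathcal D:\inf_{x,\ \|v\|=1}v^TJ_f(x)v>0\Big\},\qquad
\mathcal F_2=\{f_2\circ f_1:f_1,f_2\in\mathcal F\}.
$$
Every membership condition that we need is a threshold for $\mu$.

**Lemma 1.** *For $f\in\mathcal D$,*
$$
f\in\mathcal R\iff\mu(f)>\tfrac12,\qquad\qquad
f\in\mathcal F\iff\mu(f)>0\iff f^{-1}\in\mathcal F.
$$

The map $b^{-1}\circ a$ does not depend on the common scale of $a$ and $b$, so it cannot distinguish the two thresholds. This gives the main theorem.

**Theorem 2** (The maps represented by one ImpFlow block).
$$
\mathcal I=\mathcal F_2.
$$

**Corollary 1.** *$\mathcal R\subsetneq\mathcal F$ and $\mathcal R\subsetneq\mathcal R_2\subsetneq\mathcal F_2=\mathcal I$.*

**Remark.** The argument also finds all admissible scales. For $f\in\mathcal F$ and $t>0$, Lemma 1 and Eqn. (5) show that $tf\in\mathcal R$ exactly when $t<2\mu(f)$. For the linear map $\operatorname{diag}(1,K)$ with $K>1$, this range is $t<2/K$, whereas the forward-step estimate (1) certifies only $t<2/K^2$.

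### 4.3 Comparison with Deeper ResFlows

For $L,r>0$, let $\mathcal P(L,r)$ consist of those $f\in\mathcal F$ for which some ball $\mathcal B_r$ of radius $r$ satisfies
$$
\|f(x)-f(y)\|\ge L\|x-y\|\qquad\text{for all }x,y\in\mathcal B_r .
$$

**Theorem 3.** *Let $L,r>0$.*

- *$\mathcal P(L,r)\subset\mathcal I$.*
- *Let $\ell$ be an integer with $0<\ell<\log_2L$, and let $f\in\mathcal P(L,r)$ with ball $\mathcal B_r$. Then*
$$
\inf_{g\in\mathcal R_\ell}\ \sup_{x\in\mathcal B_r}\|f(x)-g(x)\|\ \ge\ r\,(L-2^\ell).\tag{6}
$$
*In particular, $\mathcal P(L,r)\cap\mathcal R_\ell=\varnothing$. Equality holds in (6) when $f=L\,\mathrm{Id}$ and $\mathcal B_r$ is centered at the origin.*

Theorem 3 of Lu et al. (2021) has $\frac r2(L-2^\ell)$ on the right-hand side.

## 5 Conclusions

Among bi-Lipschitz $C^1$-diffeomorphisms, the residual blocks are those with $\mu>\frac12$, while the strongly monotone maps and their inverses are those with $\mu>0$. An implicit block is unchanged when its equation is rescaled, so only the sign of $\mu$ matters. This proves the characterization of ImpFlows and explains why the Lipschitz restriction of ResFlows disappears.

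## A Proofs

### A.1 Proof for Theorem 1

*Proof.* Let $f=\mathrm{Id}+g$ and $\kappa=\mathrm{Lip}(g)<1$. For each $y$, the contraction $x\mapsto y-g(x)$ has exactly one fixed point, so $f$ is bijective. Applying this to $g_x$ and $g_z$ gives the claim about Eqn. (2). By the triangle inequality,
$$
(1-\kappa)\|x-x'\|\le\|f(x)-f(x')\|\le(1+\kappa)\|x-x'\|,
$$
so $f$ and $f^{-1}$ are Lipschitz. If $g$ is $C^1$, then $\|J_g\|\le\kappa<1$, so $J_f=I+J_g$ is invertible everywhere. The inverse function theorem then shows that $f^{-1}$ is $C^1$. ∎

### A.2 Proof for Theorem 2

*Proof (Lemma 1).* For $x\in\mathbb R^d$ and a unit vector $v$, put
$$
w=J_f(x)v,\qquad u=\frac w{\|w\|},\qquad q=\frac{v^Tw}{\|w\|^2},
$$
so that $\mu(f)=\inf_{x,v}q$. We have
$$
\begin{aligned}
1-\|w-v\|^2&=\|w\|^2\,(2q-1)&&\text{(expand the square)},\\
v^TJ_f(x)v&=\|w\|^2\,q&&\text{(definition of $q$)},\\
u^TJ_{f^{-1}}(f(x))\,u&=q&&\text{(chain rule: $J_{f^{-1}}(f(x))w=v$)}.
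\end{aligned}
$$
The three left-hand sides have positive infimum over $(x,v)$ exactly when $f\in\mathcal R$, $f\in\mathcal F$, and $f^{-1}\in\mathcal F$, respectively. For the first, apply Eqn. (3) to $f-\mathrm{Id}$. For the third, note that $(f(x),u)$ runs over all pairs of a point and a unit vector, because $f$ and $J_f(x)$ are bijective.

By Eqn. (4), the factor $\|w\|^2$ lies between two positive constants, so deleting it does not affect whether an infimum is positive. The three conditions are therefore $2\mu(f)-1>0$, $\mu(f)>0$, and $\mu(f)>0$. ∎

*Proof (Theorem 2).* By Lemma 1 and $\mathcal R\subset\mathcal D$, with $a$ and $b$ ranging over $\mathcal D$,
$$
\mathcal I=\{b^{-1}\circ a:\ \mu(a),\mu(b)>\tfrac12\},\qquad
\mathcal F_2=\{b^{-1}\circ a:\ \mu(a),\mu(b)>0\}.
$$
The first set is contained in the second. Conversely, if $\mu(a),\mu(b)>0$, then Eqn. (5) gives $\mu(ta),\mu(tb)>\frac12$ for small $t>0$, and $b^{-1}\circ a=(tb)^{-1}\circ(ta)\in\mathcal I$. ∎

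### A.3 Proof for Corollary 1

*Proof.* Lemma 1 gives $\mathcal R\subset\mathcal F$, and hence $\mathcal R_2\subset\mathcal F_2$. Since $\mathrm{Id}\in\mathcal R$, we also have $\mathcal R\subset\mathcal R_2$. Every map in $\mathcal R_\ell$ has Lipschitz constant less than $2^\ell$. Thus $2\,\mathrm{Id}=(\sqrt2\,\mathrm{Id})\circ(\sqrt2\,\mathrm{Id})$ lies in $\mathcal F$ and $\mathcal R_2$ but not in $\mathcal R$, and $4\,\mathrm{Id}$ lies in $\mathcal F_2$ but not in $\mathcal R_2$. ∎

### A.4 Proof for Theorem 3

*Proof.* Since $\mathrm{Id}\in\mathcal F$, we have $\mathcal P(L,r)\subset\mathcal F\subset\mathcal F_2=\mathcal I$.

Let $g\in\mathcal R_\ell$ and $E=\sup_{\mathcal B_r}\|f-g\|$. For all $x,y\in\mathcal B_r$,
$$
L\|x-y\|\le\|f(x)-f(y)\|\le 2E+\|g(x)-g(y)\|\le 2E+2^\ell\|x-y\|.
$$
Letting $\|x-y\|\to2r$ gives $E\ge r(L-2^\ell)>0$. This proves (6) and the disjointness.

Finally, let $f=L\,\mathrm{Id}$ and center the ball at the origin. For $1<\lambda<2$, the map $\lambda^\ell\,\mathrm{Id}$ belongs to $\mathcal R_\ell$ and has error $r(L-\lambda^\ell)$. Letting $\lambda\to2$ gives equality in (6). ∎
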